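# Pose estimation for networks of rotating agents from link signals with unknown laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study pose estimation for agents that rotate about fixed positions and carry no bearing sensors. Each link delivers one to five noise-free scalar signals, which are unknown analytic functions of the relative pose of its two agents. Any number of agents may also lack a gyroscope, provided each of them has at least two links and no two collinear ones. Suppose that every nonempty set $S$ of agents without gyroscopes meets more than $3|S|$ signals. We prove that, for almost all measurement functions and every joint motion whose closure has positive measure, the signals determine the positions exactly as far as calibrated mutual bearings, known up to one sign per link, would. The count is sharp: when it fails, so does the conclusion for small motions. For acyclic two-leader networks with gyroscopes, we also design a distributed observer that needs no measurement model. Under a recurrence condition on the motion and a rank condition on the measurement functions, it converges from every initial estimate.

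## I. INTRODUCTION

Pose estimation in a multi-agent network is the task of recovering every position and attitude from measurements between neighbors. Much of its progress has consisted in asking less of the sensors. Bearings expressed in a common frame are treated in [2]. Body-frame bearings measured at both ends of each link are treated in [3], and in [4] for agents that rotate about fixed positions. Our starting point is the work of Boughellaba and Tayebi [1]. For rotating agents on an acyclic graph with two leaders, they obtain an almost globally asymptotically stable observer from gyroscopes and mutual bearings. More recently, [5] allowed one-way bearings and more general directed graphs, with local convergence.

All of these works assume a known map from the relative pose to the sensor reading. Cheaper signals, such as received power, are converted into bearings by means of directional antenna arrays [6], the peak produced by a moving reflector [7], or calibration around a physical model [8].

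In this paper, we show that the rotation of the agents can replace the bearing sensor, its calibration, and even the gyroscope. A signal that depends only on the relative pose is unchanged when both agents turn together about their line of sight. Apart from regularity, this symmetry is all that the estimator knows about the signal.

* **Identifiability (Theorem 1).** For almost all analytic measurement functions, and under a non-collinearity assumption, a counting condition is necessary and sufficient for every rich motion to reveal the same geometry as mutual bearings up to sign. The graph may have cycles, and leaders and gyroscopes are optional. For example, take fully linked agents, no three collinear, with one scalar signal per link and no gyroscopes. Eight such agents determine their shape, although neither their attitudes nor their measurement functions are known. Seven cannot do so from small motions.
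* **Observer (Theorem 2).** On the graphs of [1], with gyroscopes, one scalar signal per link supports a globally convergent distributed observer, under explicit recurrence and rank conditions. It is infinite-dimensional in general. For polynomial measurement functions with a known degree bound, it is finite-dimensional and converges exponentially.

The idea of inferring the symmetries of space from uninterpreted signals appears in [9], for one agent that knows its motor commands. Nonlinear independent component analysis uses sparse dependence to recover hidden variables up to separate reparametrizations [10]. Here those reparametrizations must be removed as well, since they would hide every angle between links. Our counting condition is analogous to Hendrickson's redundancy condition [11], and our use of genericity follows the spirit of Connelly's stress argument [12]. Lemma 2 is a form of the Ore property used in algebraic microlocalization [13]. The observer combines kernel-based adaptive estimation [14], symmetry detection through a null space of derivatives [15], and attitude filtering in $\mathbb R^{3\times3}$ [16].

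Section II collects the preliminaries and Section III states the problem. Section IV contains the results and their proofs. Section V applies them to the network of [1], and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

Analytic means real analytic, and a null set is a set of measure zero. We write $[a]^\times a'=a\times a'$ and $P_b=I_3-bb^T$ for $b\in\mathbb S^2$. The cofactor matrix and its transpose are denoted by $\operatorname{cof}$ and $\operatorname{adj}$.

Let $\mathcal M=SO(3)^n$, with products and transposes taken componentwise. For $a\in\mathbb R^3$, define the vector field
$$X^i_af(R)=\tfrac{d}{ds}f\big(R_1,\dots,\exp(s[a]^\times)R_i,\dots,R_n\big)\big|_{s=0}.$$
Fields on different factors commute, and
$$[X^i_a,X^i_{a'}]=-X^i_{a\times a'}.\tag{1}$$
These fields identify every tangent and cotangent space of $\mathcal M$ with $(\mathbb R^3)^n$. The *chart at* $R$ is $x\mapsto(\exp([x_i]^\times)R_i)_i$. In this chart $X^i_a$ has an expression $Z^i_a$ that does not depend on $R$.

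Let $\mathcal O$ be the ring of analytic germs at $0\in\mathbb R^{3n}$, and let $\mathcal O_q$ consist of the germs that are $O(\|x\|^q)$. Let $\mathcal D$ be the ring of linear differential operators with coefficients in $\mathcal O$. The *symbol* of an operator $D=\sum_{|\alpha|\le r}a_\alpha\partial^\alpha$ of order $r$ is $\sum_{|\alpha|=r}a_\alpha\xi^\alpha$. Under composition, orders add and symbols multiply. We call $D$ *elliptic at* $\xi$ if its symbol is nonzero at $(0,\xi)$. In that case
$$(D\psi^r)(0)=r!\sum_{|\alpha|=r}a_\alpha(0)\xi^\alpha\ne0\quad\text{whenever }\psi(0)=0,\ d\psi(0)=\xi.\tag{2}$$

### B. Graph Theory

The links form a simple undirected graph $(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$. Link $e$ carries $m_e$ scalar *channels*, and $e(c)$ is the link of channel $c$. For $S\subseteq\mathcal V$, let $m(S)$ be the number of channels on links with at least one end in $S$.

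We use the rank form of Rado's theorem [17]. If $W_1,\dots,W_m$ are linear subspaces, the largest rank of a family $w_c\in W_c$ is
$$\min_{I\subseteq\{1,\dots,m\}}\Big(\dim\sum_{c\in I}W_c+m-|I|\Big).\tag{3}$$
This rank is attained outside a proper algebraic subset of $\prod_cW_c$.

### C. Two Auxiliary Lemmas

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be analytic manifolds and let $\mathcal Z\subseteq\mathcal A\times\mathcal B$ be the zero set of an analytic map. For almost every $a\in\mathcal A$, every point $(a,b)\in\mathcal Z$ lies on the graph of an analytic map, defined near $a$, whose graph is contained in $\mathcal Z$.*

*Proof.* The set $\mathcal Z$ is a countable union of analytic submanifolds [18]. By Sard's theorem, almost every $a$ is a regular value of the projection of each of them to $\mathcal A$. A submersion has a local section through each point. ∎

**Lemma 2.** *Let $L_1,\dots,L_m\in\mathcal D$ have positive order and be elliptic at $\xi$, and let $\sigma_1,\dots,\sigma_m\in\mathcal O$. There are $D,B_1,\dots,B_m\in\mathcal D$, with $D$ elliptic at $\xi$, such that $D\circ\sigma_c=B_cL_c$ for all $c$.*

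*Proof.* Let $L$ be elliptic at $\xi$, of order $\lambda\ge1$, and let $A\in\mathcal D$. It suffices to find $D$, elliptic at $\xi$, with $DA\in\mathcal DL$. Indeed, if $D_0$ works for the indices below $c$, this statement with $A=D_0\circ\sigma_c$ and $L=L_c$ gives an operator $DD_0$ that also works for $c$.

Consider the left ideal $\mathcal I=\mathcal DA+\mathcal DL$. The ring $\mathcal O[\xi]$ is Noetherian, so the symbols of finitely many $G_l\in\mathcal I$ generate the symbols of all elements of $\mathcal I$. By induction on the order, an element of $\mathcal I$ of order at most $k$ equals $\sum_lC_lG_l$ with $\operatorname{ord}C_l\le k$. Write $G_l\equiv U_lA$ modulo $\mathcal DL$, and let $\nu$ bound the orders of the $U_l$. That element is then congruent to $CA$ for some $C$ of order at most $k+\nu$.

Modulo $\mathcal DL$, the operator $L^sA$ equals the $s$-fold commutator $[L,[L,\dots[L,A]]]$. This commutator belongs to $\mathcal I$ and has order at most $\operatorname{ord}A+s(\lambda-1)$. For large $s$ we therefore have $L^sA\equiv CA$ with $\operatorname{ord}C<s\lambda$. Take $D=L^s-C$. ∎

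## III. PROBLEM STATEMENT

Agent $i$ has a constant position $p_i\in\mathbb R^3$ and an attitude governed by
$$\dot R_i=R_i[\omega_i]^\times.\tag{4}$$
Linked agents have distinct positions, and $b_{ij}=(p_j-p_i)/\|p_j-p_i\|$. The agents in $\mathcal V_g$ measure $\omega_i$, and those in $\mathcal V_0=\mathcal V\setminus\mathcal V_g$ do not. The *leaders* form a subset of $\mathcal V_g$ and know their poses. Any of these sets may be empty.

Apart from the constant distance, the relative pose across $e=\{i,j\}$ is
$$z_e(R)=(R_i^Tb_{ij},\,R_i^TR_j)\in\mathbb S^2\times SO(3).$$
A *law* of $e$ is an analytic function of $z_e$. Channel $c$ delivers
$$y_c(t)=F_c(R(t)),\tag{5}$$
where $F_c$ is an unknown law of $e(c)$. This covers unknown antenna patterns, polarizations, sensor offsets and readout curves. It excludes reflections from the surroundings.

As a map on $SO(3)^2$, $z_e$ is a submersion whose fibers are the orbits of
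$$X_e=X^i_{b_{ij}}+X^j_{b_{ij}}.$$
Hence the laws of $e$ are exactly the analytic functions of $(R_i,R_j)$ with $X_eF=0$. At every point, the differentials of the entries of $z_e$ span the five-dimensional space
$$\Omega_e=\{\xi\in(\mathbb R^3)^n:\ \xi_k=0\text{ for }k\notin e,\ \ b_{ij}^T(\xi_i+\xi_j)=0\}.$$

**Assumption 1.** One has $1\le m_e\le5$ for every link. Each agent in $\mathcal V_0$ has at least two links, and no two of its links are collinear.

**Assumption 2.** The motion is *rich*: the closure of $\{R(t):t\ge0\}$ has positive measure in $\mathcal M$.

Rich motions can be arbitrarily small. By Kronecker's theorem, an example is
$$R_i(t)=\exp\big(\epsilon[(\sin\nu_{i1}t,\sin\nu_{i2}t,\sin\nu_{i3}t)^T]^\times\big)R_i^\circ,\tag{6}$$
with small $\epsilon>0$ and $3n$ rationally independent frequencies.

**Definition 1.** An *explanation* of the data consists of positions $p'$ that are distinct on each link, laws $F'$ for these positions, and attitudes $R'(t)$ with $F'(R'(t))=y(t)$. It must satisfy (4) with the measured $\omega_i$ for $i\in\mathcal V_g$, and give the leaders their true poses.

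No genericity is required of $F'$, and no regularity of $R_i'(\cdot)$ for $i\in\mathcal V_0$. Primes will mark the objects associated with $p'$.

**Definition 2.** A pair $(p',Q)$ with $Q\in\mathcal M$ is *bearing equivalent* to $p$ if $(p'_l,Q_l)=(p_l,I_3)$ for each leader and
$$Q_ib_{ij}=Q_jb_{ij}=\pm b'_{ij}\quad\text{for each link }\{i,j\}.\tag{7}$$
The network is *bearing localizable* if $(p,I)$ is the only such pair.

Condition (7) says that the poses $(p'_i,Q_iR_i)$ and $(p_i,R_i)$ give the same two body-frame bearings on each link, up to a common sign.

We now specify "almost all laws". Fix the graph, the channels, $\mathcal V_g$ and $p$. Let $j^qF(R)$ be the Taylor polynomial of degree $q$ of the family $F=(F_c)$ in the chart at $R$. As $F$ varies, these polynomials fill a finite-dimensional vector space $\mathcal J_q$. It does not depend on $R$, because right translations preserve laws.

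**Definition 3.** A statement holds for *almost all laws* if it holds with probability one for every random family $F$ such that each $j^qF(R)$ has a density on $\mathcal J_q$.

An example is $F_c=\sum_\alpha g_{c\alpha}z_{e(c)}^\alpha/\alpha!$ with independent standard Gaussian coefficients. Indeed, a law is locally a function of five entries of $z_e$, so polynomials realize all of $\mathcal J_q$. We use only the following consequence of Fubini's theorem. Given a null subset of each $\mathcal J_q$, for almost all laws, almost every $R$ is such that every $j^qF(R)$ avoids its null set.

**Problem 1.** Determine the networks on which every rich motion fixes the positions up to bearing equivalence. Design a distributed pose observer that does not know the laws.

## IV. MAIN RESULTS

### A. Identifiability without Measurement Models

The answer to the first question will be the condition
$$m(S)>3|S|\quad\text{for every nonempty }S\subseteq\mathcal V_0.\tag{8}$$
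We first translate it into a rank condition. For $S\subseteq\mathcal V_0$, let $J_S(R)$ be the $m(S)\times3|S|$ Jacobian of the channels meeting $S$ with respect to the attitudes in $S$.

**Lemma 3.** *Under Assumption 1, the following hold whenever $j^1F(R)$ avoids a null subset of $\mathcal J_1$.*

i) *If (8) holds, $J_{\mathcal V_0}(R)$ has full column rank, even after any one row is deleted.*

ii) *If $S$ is an inclusion-minimal nonempty set violating (8), $J_S(R)$ has full row rank.*

iii) *Each $dF_c(R)$ has nonzero components at both ends of $e(c)$.*

*Proof.* The covectors $dF_c(R)$ range independently over the spaces $\Omega_{e(c)}$, which gives iii). The rows of $J_S$ range over the projections $W_e$ of these spaces onto $(\mathbb R^3)^S$. In (3), it suffices to let $I$ consist of all channels of some set $\mathcal E_1$ of links meeting $S$.

Let $A$ be the set of agents of $S$ met by $\mathcal E_1$. Call a link of $\mathcal E_1$ isolated if both its ends are in $S$ and neither meets another link of $\mathcal E_1$. A vector $v\in(\mathbb R^3)^A$, extended by zero, annihilates $W_{\{i,j\}}$ exactly when $v_i=v_j\in\mathbb Rb_{ij}$. If this holds throughout $\mathcal E_1$, non-collinearity forces $v$ to vanish at both ends of every non-isolated link. Thus $\dim\sum_{e\in\mathcal E_1}W_e$ equals $3|A|$ minus the number of isolated links.

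Removing an isolated link from $\mathcal E_1$ changes the expression in (3) by $m_e-5\le0$. We may therefore assume that there are none. With $T=S\setminus A$, this gives
$$\operatorname{rank}J_S\ge\min_{T\subseteq S}\big(3|S\setminus T|+m(T)\big).$$
The same bound holds after a channel is deleted, with $m$ counting the remaining channels.

In case i), $m(T)\ge3|T|$ still holds after the deletion, so the rank is $3|\mathcal V_0|$. In case ii), every proper subset $T$ gives at least $3|S|\ge m(S)$, and $T=S$ gives $m(S)$. ∎

A *match* consists of positions $p'$, laws $F'$ for them, and an analytic diffeomorphism $h$ between connected open subsets of $\mathcal M$ such that
$$F'\circ h=F,\qquad h_i(R)=Q_iR_i\quad(i\in\mathcal V_g),\tag{9}$$
for constant rotations $Q_i$. A priori, $h$ may mix the unmeasured attitudes in any nonlinear way. For a link with one channel, (9) constrains only one covector in $\Omega_e$. The main step is to show that the whole space is preserved.

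**Proposition 1.** *Suppose Assumption 1 and (8) hold. For almost all laws, every match satisfies $h^*\Omega'_e=\Omega_e$ for every link $e$.*

*Proof. Step 1: The exceptional sets.* For a link $\{i,j\}$ and $u=(u_i,u_j)\in\mathbb R^3\times\mathbb R^3$, write $Z_u=Z^i_{u_i}+Z^j_{u_j}$. For $q\ge1$, let $\mathcal B_q$ be the manifold of the following data:

* a pair $u_e\in\mathbb S^2\times\mathbb S^2$ for each link;
* a polynomial $g_c$ of degree at most $q$, in the variables of the two ends of $e(c)$, for each channel;
* a polynomial map $H$ of $\mathbb R^{3n}$ of degree at most $q$, with $H(0)=0$ and $H_i(x)=x_i$ for $i\in\mathcal V_g$.

The conditions
$$Z_{u_{e(c)}}g_c\in\mathcal O_q,\qquad f_c-g_c\circ H\in\mathcal O_q\quad\text{for all }c\tag{10}$$
are finitely many polynomial equations on $(f,(u,g,H))\in\mathcal J_q\times\mathcal B_q$. Lemma 1 gives an exceptional null subset of $\mathcal J_q$, which depends on no particular match.

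Call $R$ *good* if every $j^qF(R)$ avoids its exceptional set and the conclusions of Lemma 3 hold at $R$. For almost all laws, almost every $R$ is good. Fix such laws and any match. By continuity, it suffices to prove the claim at a good point $R^\circ$ in the domain of $h$.

*Step 2: Coordinates.* In this proof, put $Q_i=I_3$ for $i\in\mathcal V_0$. Use the chart at $R^\circ$ in the domain of $h$, and the chart $x\mapsto(\exp([Q_ix_i]^\times)h_i(R^\circ))_i$ in its range. Then $h(0)=0$ and $h_i(x)=x_i$ for $i\in\mathcal V_g$. The field $X'_e$ becomes $Z_{u_e}$, with $u_e=(Q_i^Tb'_{ij},Q_j^Tb'_{ij})$. For every $q$, these $u_e$ and the Taylor polynomials $f,g,H$ of $F,F',h$ satisfy (10).

Fix a link $e$ and a channel $c_0$ on it. By Lemma 3 i) and Cramer's rule, there are $\sigma_c\in\mathcal O$ such that
$$\sigma_{c_0}=1,\qquad\sum_c\sigma_c\,\frac{\partial F_c}{\partial x_i}=0\quad(i\in\mathcal V_0).\tag{11}$$

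*Step 3: A separating operator.* Suppose that some $\xi\in\Omega_e$ belongs, at $x=0$, to none of the spaces $h^*\Omega'_\ell$, $\ell\in\mathcal E$. For each $\ell$, the covector $\xi\,dh(0)^{-1}$ is then nonzero on $Z_{u_\ell}$, or on a coordinate field $\partial$ of an agent outside $\ell$. Put $L'_\ell=Z_{u_\ell}^3+Z_{u_\ell}$ in the first case, and $L'_\ell=\partial$ otherwise. The operator defined by
$$L_\ell(\varphi\circ h)=(L'_\ell\varphi)\circ h$$
is elliptic at $\xi$. Lemma 2 gives an operator $D$, elliptic at $\xi$, with
$$D\circ\sigma_c=B_cL_{e(c)}\quad\text{for all }c.\tag{12}$$
Let $r$ be the order of $D$. Every $B_c$ has order at most $r$. Set $q=r+3$.

*Step 4: Perturbing one law.* Choose a linear combination $\psi$ of the entries of $z_e-z_e(R^\circ)$ with $d\psi(0)=\xi$. Then $F_{c_0}+s\psi^r$ is a law for every $s$. Perturb this channel only. Since $R^\circ$ is good, the solution of (10) from Step 2 extends to an analytic curve $(u(s),g(s),H(s))$ of solutions for the perturbed Taylor polynomials.

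Let a dot denote the derivative at $s=0$, and put $\varphi_c=\dot g_c$. Differentiate (10), and use that $g_c-F_c'$ and $H-h$ are $O(\|x\|^{q+1})$ at $s=0$. Writing $u=u_{e(c)}$, we obtain
$$Z_u\varphi_c+Z_{\dot u}F'_c\in\mathcal O_q,\tag{13}$$
$$\delta_{cc_0}\psi^r-\varphi_c\circ h-dF_c\,\eta\in\mathcal O_q,\qquad\eta=(dh)^{-1}\dot H.\tag{14}$$

Each component of $\dot u$ is orthogonal to the corresponding unit vector of $u$. Since $Z_uF'_c=0$, two applications of (1) give
$$Z_u^2Z_{\dot u}F'_c=Z_{u\times(u\times\dot u)}F'_c=-Z_{\dot u}F'_c,$$
with componentwise cross products. Applying $Z_u^2+1$ to (13) therefore gives $(Z_u^3+Z_u)\varphi_c\in\mathcal O_{q-2}$. Also, $\varphi_c$ does not depend on agents outside $e(c)$. For either choice of $L'_{e(c)}$, it follows that
$$L_{e(c)}(\varphi_c\circ h)\in\mathcal O_{r+1}.\tag{15}$$

For $i\in\mathcal V_g$, the identity $h_i(x)=x_i$ gives $\eta_i=\dot H_i=0$. Multiply (14) by $\sigma_c$ and sum over $c$. The terms in $\eta$ cancel by (11), leaving
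$$\psi^r-\sum_c\sigma_c\,(\varphi_c\circ h)\in\mathcal O_{r+3}.$$
Apply $D$ and evaluate at $0$. By (12) and (15), we get $(D\psi^r)(0)=0$, which contradicts (2).

*Step 5: Conclusion.* At $R^\circ$, the space $\Omega_e$ is thus covered by the finitely many subspaces $h^*\Omega'_\ell$. It is contained in one of them, and equals it because both have dimension five. A channel $c$ of that link $\ell$ satisfies $dF_c=h^*dF'_c\in\Omega_e$. By Lemma 3 iii), both ends of $\ell$ belong to $e$. Hence $\ell=e$. ∎

Next, we use the noncommutativity of rotations to recover the individual agents and the angles between their links.

**Proposition 2.** *Under Assumption 1, suppose that a match satisfies $h^*\Omega'_e=\Omega_e$ for every link. Then $h(R)=QRC$ for constant $Q,C\in\mathcal M$, and (7) holds. For $i\in\mathcal V_g$, one has $C_i=I_3$, and $Q_i$ is the rotation in (9).*

*Proof.* By analyticity, we may work on a product of connected open subsets of $SO(3)$.

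Let $i\in\mathcal V_0$ have links $e=\{i,j\}$ and $\ell=\{i,k\}$, and put $\nu=b_{ij}\times b_{ik}\ne0$. The intersection $\Omega_e\cap\Omega_\ell$ is spanned by the one-form $\alpha$ on the $i$th factor defined by $\alpha(X^i_a)=\nu^Ta$. By (1),
$$d\alpha(X^i_{b_{ij}},X^i_{b_{ik}})=\|\nu\|^2\neq0.$$
Thus $\alpha\wedge d\alpha$ is a volume form on that factor. Its kernel on $\mathcal M$ is $\{v:v_i=0\}$.

The intersection $\Omega'_e\cap\Omega'_\ell$ must also be one-dimensional. Hence $b'_{ij}$ and $b'_{ik}$ are not collinear, and they define a form $\alpha'$ in the same way. We have $h^*\alpha'=\rho\alpha$ for a nonvanishing function $\rho$, so
$$h^*(\alpha'\wedge d\alpha')=\rho^2\,\alpha\wedge d\alpha.$$
Therefore $dh$ preserves $\{v:v_i=0\}$, and $h_i$ depends only on $R_i$. For $i\in\mathcal V_g$ this holds by (9).

Among the vectors supported on $e=\{i,j\}$, the annihilator of $\Omega_e$ is $\mathbb RX_e$. Consequently, for one function $\lambda_e$,
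$$dh_i\,X^i_{b_{ij}}=\lambda_eX^i_{b'_{ij}},\qquad dh_j\,X^j_{b_{ij}}=\lambda_eX^j_{b'_{ij}}.\tag{16}$$
The first equation shows that $\lambda_e$ depends only on $R_i$, and the second that it depends only on $R_j$. It is therefore constant.

For $i\in\mathcal V_0$, the map $h_i$ thus carries $X^i_{b_{ij}}$, $X^i_{b_{ik}}$ and their bracket to fields of the form $X^i_a$ with constant $a$. Hence $dh_i\,X^i_a=X^i_{Q_ia}$ for all $a$, with a constant invertible matrix $Q_i$. Brackets are preserved, so $Q_i$ preserves cross products and belongs to $SO(3)$. The map $R_i\mapsto(Q_iR_i)^Th_i(R_i)$ has zero derivative, so it is a constant $C_i$.

Finally, (16) reads $Q_ib_{ij}=\lambda_eb'_{ij}=Q_jb_{ij}$, and taking norms gives $\lambda_e=\pm1$. ∎

We can now state the main result.

**Theorem 1.** *Suppose Assumption 1 holds. For almost all laws, the following statements are true.*

i) *Suppose (8) holds. For every rich motion and every explanation $(p',F',R')$, there are $Q,C\in\mathcal M$ such that $(p',Q)$ is bearing equivalent to $p$ and*
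$$F'(QRC)=F(R)\quad\text{for all }R\in\mathcal M.\tag{17}$$
*For $i\in\mathcal V_g$, one has $R'_i=Q_iR_i$ and $C_i=I_3$. Conversely, every bearing equivalent pair arises from an explanation.*

ii) *Suppose (8) fails. Almost every $R^\circ\in\mathcal M$ has a neighborhood in which every motion, rich or not, has an explanation whose positions belong to no bearing equivalent pair.*

*Proof.* i) By (4), $Q_i=R'_iR_i^T$ is constant for $i\in\mathcal V_g$, and it equals $I_3$ for a leader. Consider the compact analytic set
$$\mathcal Z=\{(R,R'):\ F'(R')=F(R),\ \ R'_i=Q_iR_i\text{ for }i\in\mathcal V_g\}.\tag{18}$$
Its first projection contains the closure of the motion, so it has positive measure. By Lemmas 1 and 3, $\mathcal Z$ has a local analytic section $h$ at a point where $J_{\mathcal V_0}$ has full column rank. If $dh\,v=0$ at this point, then $v_i=0$ on $\mathcal V_g$ and $dF\,v=0$, so $v=0$. Thus $h$ restricts to a match. Propositions 1 and 2 give (7) and give (17) on an open set. By analyticity, (17) holds on $\mathcal M$.

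Conversely, let $(p',Q)$ be bearing equivalent to $p$. Put $F'(R')=F(Q^TR')$. By (7), $X'_{e(c)}F'_c=0$, so these are laws for $p'$. With $R'(t)=QR(t)$, they form an explanation.

ii) Let $S$ be a minimal violating set. By Lemma 3, $J_S(R^\circ)$ has full row rank for almost every $R^\circ$. Take $i\in S$ with links $\{i,j\}$ and $\{i,k\}$, and replace $p_i$ by $p_i+sb_{ij}$. For small $s\ne0$ this changes $|b_{ij}^Tb_{ik}|$, a quantity preserved by (7).

For each link $e$ at $i$, choose a rotation $T_e(s)$, smooth in $s$ with $T_e(0)=I_3$, that takes the old bearing to the new one. Put $T_e=I_3$ for the other links. For a channel on $e=\{a,a'\}$, the function
$$F^s_c(R)=F_c(T_e^TR_a,T_e^TR_{a'})$$
is a law for the new positions.

For $(R,s)$ near $(R^\circ,0)$, the implicit function theorem solves $F^s_c(R')=F_c(R)$ for all channels meeting $S$. The solution $R'$ is smooth in $(R,s)$ and differs from $R$ only on $S$. The other channels are unaffected. Fixing a small $s\neq0$ gives the required explanation. ∎

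An agent without a gyroscope has no preferred body frame, which accounts for $C$ in (17). Nor can the signals detect an element of the symmetry group
$$\Gamma=\{C\in\mathcal M:\ C_i=I_3\text{ on }\mathcal V_g,\ \ F(RC)=F(R)\text{ for all }R\}.$$
On a bearing localizable network, these are the only ambiguities outside a null set of attitudes.

**Corollary 1.** *Suppose Assumptions 1 and 2 and (8) hold, and the network is bearing localizable. For almost all laws:*

i) *Every explanation has $p'=p$, and $R'_i=R_i$ for $i\in\mathcal V_g$.*

ii) *The group $\Gamma$ is finite. There is a null set $\mathcal M_0\subset\mathcal M$, independent of the explanation, such that $R'(t)\in R(t)\Gamma C$ whenever $R(t)\notin\mathcal M_0$, with $C$ as in (17).*

iii) *There is a causal centralized estimator, independent of the laws, with $\hat p(t)\to p$.*

*Proof.* Statement i) follows from Theorem 1, which now gives $Q=I$.

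For ii), the group $\Gamma$ is compact. It is discrete because $J_{\mathcal V_0}$ has full column rank somewhere, so it is finite. Apply Lemma 1 to (18) with $F'=F$ and $Q=I$. Let $\mathcal M_0$ consist of the resulting exceptional set and the points where $J_{\mathcal V_0}$ loses rank. By (17), $(R(t),R'(t)C^T)$ belongs to this set $\mathcal Z$. If $R(t)\notin\mathcal M_0$, it lies on the graph of a match. By Propositions 1 and 2 and localizability, that match is right multiplication by an element of $\Gamma$.

For iii), let $\mathcal C_N$ be the set of candidates $(p',F',(R'_i(0))_{i\in\mathcal V_g})$ that agree with the leaders and satisfy two bounds:

* all positions have norm at most $N$, and all links have length at least $1/N$;
* each $F_c'$ extends holomorphically, with modulus at most $N$, to the $1/N$-neighborhood of $\mathcal M$ in $SO(3,\mathbb C)^n$.

These sets are increasing and, by Montel's theorem, compact. One of them contains the truth.

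A candidate *fits* time $\tau$ if some attitudes of $\mathcal V_0$, together with the attitudes of $\mathcal V_g$ obtained from (4), reproduce $y(\tau)$. This is a closed condition because $\mathcal M$ is compact. At time $t$, select a candidate that fits all $\tau\le t$, with $N$ as small as possible. The selections remain in one compact set. Every cluster point as $t\to\infty$ fits all times, so it yields an explanation and has $p'=p$. ∎

The topology used in [1] is the following.

**Assumption 3.** Agents $1$ and $2$ are leaders. Each follower $i\ge3$ is linked to a set $\mathcal N_i\subseteq\{1,\dots,i-1\}$, and two of the bearings $b_{ij}$, $j\in\mathcal N_i$, are not collinear.

**Corollary 2.** i) *Under Assumptions 1–3, the conclusions of Corollary 1 hold if each follower without a gyroscope has at least four channels to $\mathcal N_i$. In particular, with two channels per link, no follower needs a gyroscope.*

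ii) *Consider $n\ge3$ agents, no three collinear, with no leaders, no gyroscopes, and one channel between each pair. For almost all laws, every rich motion determines $p$ up to a similarity, possibly reversing orientation, if and only if $n\ge8$.*

*Proof.* i) Counting each link at its larger end gives $m(S)\ge4|S|$. Let $(p',Q)$ be bearing equivalent to $p$, and suppose $(p'_j,Q_j)=(p_j,I_3)$ for all $j<i$. By (7), $Q_i$ fixes two non-collinear vectors, so $Q_i=I_3$. Moreover, $p'_i$ lies on two distinct lines through $p_i$, so $p'_i=p_i$. By induction, the network is bearing localizable.

ii) A set of $s$ agents meets $s(2n-s-1)/2$ channels. Hence (8) holds exactly when $n\ge8$. For $n\le7$, the explanation constructed in Theorem 1 ii) changes an angle, and (6) supplies a rich motion to which it applies.

For $n\ge8$, apply (7) to a triangle $i,j,k$. The unit vector $v=Q_i^TQ_jb_{jk}=Q_i^TQ_kb_{jk}$ has the same inner products with $b_{ij}$ and $b_{ik}$ as $b_{jk}$ does. Since $b_{jk}$ is a unit vector in their span, $v=b_{jk}$. Thus $Q_i^TQ_j$ fixes $b_{ij}$ and $b_{jk}$, so all $Q_i$ coincide.

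It follows that $p'_j-p'_i=\lambda_{ij}Q_1(p_j-p_i)$ with $\lambda_{ij}\ne0$. Summing around each triangle shows that all $\lambda_{ij}$ are equal. ∎

### B. Distributed Pose Estimation without Measurement Models

We now assume that all agents have gyroscopes and that Assumption 3 holds. Follower $i$ reads one scalar $y_{ij}=F_{ij}(R_i,R_j)$ for each $j\in\mathcal N_i$.

The functions $F_{ij}$ still satisfy $X_{\{i,j\}}F_{ij}=0$, but they need not be analytic or generic. They belong to a Hilbert space $\mathcal H$ of functions on $SO(3)^2$, which is one of the following:

* the Sobolev space $H^6$, which contains every smooth function;
* the space $\mathcal P_N$ of polynomial functions of degree at most $N$ in the matrix entries.

Both spaces are invariant under left translations and embed continuously in $C^2$. Let $\kappa_\zeta\in\mathcal H$ represent evaluation at $\zeta$. Let $\nabla f\in\mathbb R^6$ collect the derivatives of $f$ along the six basis fields $X^i_a,X^j_a$.

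**Assumption 4.** The angular velocities are bounded. For each $j\in\mathcal N_i$, the pair $(R_i(t),R_j(t))$ stays in a compact set $K_{ij}$ that is the closure of its interior, and:

a. for each $\epsilon>0$ there is $T$ such that the path over every time interval of length $T$ is $\epsilon$-dense in $K_{ij}$;

b. the vectors $\nabla F_{ij}(\zeta)$, $\zeta\in K_{ij}$, span a space of dimension five.

The motions (6) satisfy a. Condition b holds for the dipole couplings
$$F_{ij}=(R_ie_3)^T\Delta\,(R_je_3),\qquad\Delta=I_3-3b_{ij}b_{ij}^T\ \text{ or }\ \Delta=P_{b_{ij}},$$
where $e_3=(0,0,1)^T$, and for every nonconstant analytic function of either coupling. Indeed, $X^i_a+X^j_{a'}$ annihilates such a law on an open set only if $[a]^\times\Delta=\Delta[a']^\times$. In an eigenbasis of $\Delta$, this gives $a=a'\in\mathbb Rb_{ij}$.

Each agent integrates $\dot\Phi_i=\Phi_i[\omega_i]^\times$ from $\Phi_i(0)=I_3$, so that $R_i=A_i\Phi_i$ with $A_i=R_i(0)$. Follower $i$ receives $(\Phi_j,\hat A_j,\hat p_j)$ from each $j\in\mathcal N_i$, and the leaders send their true values. With $\zeta=(\Phi_i,\Phi_j)$, we propose the link filter
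$$\begin{aligned}\dot{\hat f}_{ij}&=k_f\big(y_{ij}-\hat f_{ij}(\zeta)\big)\kappa_\zeta,\\ \dot G_{ij}&=-G_{ij}+\nabla\hat f_{ij}(\zeta)\nabla\hat f_{ij}(\zeta)^T,\qquad W_{ij}=\operatorname{adj}G_{ij}.\end{aligned}\tag{19}$$
Split $W_{ij}$ into $3\times3$ blocks $W^{ab}_{ij}$, $a,b\in\{1,2\}$. Put $\Lambda(M)=M+\operatorname{cof}M$ and $\Pi(M)=\operatorname{tr}(M)I_3-M$. The pose observer is
$$\begin{aligned}\dot{\hat A}_i&=k_R\Big(\Lambda\Big(\sum_{j\in\mathcal N_i}\hat A_jW^{21}_{ij}\Big)-\hat A_i\,\Lambda\Big(\sum_{j\in\mathcal N_i}W^{11}_{ij}\Big)\Big),\qquad\hat R_i=\hat A_i\Phi_i,\\ \dot{\hat p}_i&=-k_p\sum_{j\in\mathcal N_i}\Pi\big(\hat A_jW^{22}_{ij}\hat A_j^T\big)(\hat p_i-\hat p_j),\end{aligned}\tag{20}$$
where $k_f,k_R,k_p>0$ and $\hat A_i\in\mathbb R^{3\times3}$. The next lemma shows that (19) acts as a mutual bearing sensor.

**Lemma 4.** *Suppose Assumption 4 holds, and let $v_{ij}=(A_i^Tb_{ij},A_j^Tb_{ij})\in\mathbb R^6$. From every initial condition,*
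$$W_{ij}(t)-\mu_{ij}(t)\,v_{ij}v_{ij}^T\to0,$$
*where $\mu_{ij}(t)$ lies between two positive constants for large $t$. The convergence is exponential if $\mathcal H=\mathcal P_N$.*

*Proof.* Drop the link indices. Put $f(\zeta)=F(A_i\zeta_1,A_j\zeta_2)$, and let $K$ be the corresponding translate of $K_{ij}$. Then $y=f(\zeta)$ and $v^T\nabla f=0$.

We begin with an excitation estimate. Let $\mathcal F$ be a finite-dimensional normed space of $C^1$ functions in which only zero vanishes on $K$. Its unit vectors are uniformly Lipschitz, and their maximum moduli on $K$ have a positive lower bound. Assumption 4a and the bounded speed of $\zeta$ therefore give $T,\delta>0$ such that
$$\int_t^{t+T}g(\zeta(s))^2ds\ge\delta\|g\|^2\quad\text{for all }g\in\mathcal F,\ t\ge0.\tag{21}$$

Let $\tilde f=\hat f-f$ and $w(t)=\tilde f(t)(\zeta(t))$. Then
$$\tfrac d{dt}\|\tilde f\|^2=-2k_fw^2.$$
Thus $\tilde f$ is bounded in $\mathcal H$, and $w$ is square integrable and Lipschitz. By Barbalat's lemma, $w\to0$, and hence $\dot{\tilde f}\to0$. For each fixed $T$, it follows that $\tilde f(t)(\zeta(s))\to0$ uniformly over $s\in[t,t+T]$. By Assumption 4a and the uniform Lipschitz bound, $\tilde f(t)\to0$ uniformly on $K$.

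The family $\tilde f(t)$ is bounded in $C^2$, so it is relatively compact in $C^1$. Each of its cluster points vanishes on $K$. Its gradient then vanishes on the interior of $K$, and so on $K$. Therefore $\nabla\tilde f(t)\to0$ uniformly on $K$.

If $\mathcal H=\mathcal P_N$, then (21) applies with $\mathcal F=\mathcal H$. The bounded regressor $\kappa_\zeta$ is persistently exciting, so $\tilde f\to0$ exponentially [19].

In both cases $G-G^*\to0$, exponentially in the second, where
$$G^*(t)=\int_0^te^{s-t}\,\nabla f(\zeta(s))\nabla f(\zeta(s))^Tds.$$
This matrix is bounded and satisfies $G^*v=0$. By Assumption 4b, (21) applies to the functions $a^T\nabla f$ with $a\perp v$. Hence the other five eigenvalues of $G^*$ have a positive lower bound for large $t$. Since $\|v\|^2=2$, we have $\operatorname{adj}G^*=\mu vv^T$, where $\mu$ is half their product. The adjugate is a polynomial map, and the claim follows. ∎

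**Theorem 2.** *Suppose that all agents have gyroscopes, that $F_{ij}\in\mathcal H$, and that Assumptions 3 and 4 hold. For all positive gains and all initial conditions of (19)–(20),*
$$\hat R_i(t)-R_i(t)\to0,\qquad\hat p_i(t)\to p_i$$
*for every follower. If $\mathcal H=\mathcal P_N$, the observer is finite-dimensional and these errors decay exponentially.*

*Proof.* The system is a cascade of equations that are affine in their own states, so solutions exist for all time. Put $\tilde A_i=\hat A_i-A_i$ and $\tilde p_i=\hat p_i-p_i$. We argue by induction, assuming that the errors of all agents $j<i$ tend to zero. Define
$$M_i=\sum_{j\in\mathcal N_i}\mu_{ij}A_i^Tb_{ij}b_{ij}^TA_i,\qquad N_i=\sum_{j\in\mathcal N_i}\mu_{ij}P_{b_{ij}}.$$
Two of the bearings are not collinear. Hence, for large $t$, $N_i$ is uniformly positive definite, and the eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ of $M_i$ have $\lambda_2$ bounded away from zero. The eigenvalues of $\Lambda(M_i)$ are $\lambda_1+\lambda_2\lambda_3$, $\lambda_2+\lambda_1\lambda_3$ and $\lambda_3+\lambda_1\lambda_2$. This matrix is therefore also uniformly positive definite.

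Lemma 4 and the induction hypothesis give
$$\sum_jW^{11}_{ij}=M_i+o(1),\qquad\sum_j\hat A_jW^{21}_{ij}=A_iM_i+o(1),$$
$$\Pi(\hat A_jW^{22}_{ij}\hat A_j^T)=\mu_{ij}P_{b_{ij}}+o(1).$$
Using $\Lambda(A_iM_i)=A_i\Lambda(M_i)$ and $P_{b_{ij}}(p_i-p_j)=0$, we obtain
$$\dot{\tilde A}_i=-k_R\tilde A_i\big(\Lambda(M_i)+o(1)\big)+o(1),\qquad\dot{\tilde p}_i=-k_p\big(N_i+o(1)\big)\tilde p_i+o(1).$$
The $o(1)$ terms do not depend on $\tilde A_i$ or $\tilde p_i$.

For large $t$, the squared norm $V$ of either error thus satisfies $\dot V\le-\delta V+o(1)$ with $\delta>0$, so $V\to0$. If $\mathcal H=\mathcal P_N$, the same induction shows that every $o(1)$ term, and hence $V$, decays exponentially. Finally, $\hat R_i-R_i=\tilde A_i\Phi_i$. ∎

## V. EXAMPLE

We apply the results to the eight-agent network of [1]. The agents occupy the vertices of a cube, so no three are collinear. The leaders are $1$ and $2$, and
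$$\mathcal N_3=\{1,2\},\quad\mathcal N_4=\{2,3\},\quad\mathcal N_5=\{1,4\},$$
$$\mathcal N_6=\{2,4,5\},\quad\mathcal N_7=\{3,4,6\},\quad\mathcal N_8=\{1,7\}.$$
The scheme of [1] uses 28 calibrated bearings and six follower gyroscopes. Under Assumption 4, Theorem 2 replaces the bearings by 14 uncalibrated scalars, such as the couplings between single coils.

Theorem 1 determines which gyroscopes can be removed, for almost all laws, while the positions remain identifiable from every rich motion. With one channel per link, agents $5$ and $8$ meet only three and two channels, so they need gyroscopes. Among agents $3,4,6,7$, each one meets at least four channels, each pair at least seven, and each triple at least ten. All four together meet twelve, which violates (8). Thus any three of them, but not all four, can do without a gyroscope. With two channels per link, no follower needs one.

## VI. CONCLUSIONS

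For agents rotating about fixed positions, with noise-free signals and almost all analytic laws, we found the exact condition under which unknown link signals can replace mutual bearings for every rich motion. Under Assumption 1, each nonempty set of agents without gyroscopes must meet more channels than it has rotational degrees of freedom. For acyclic two-leader networks with gyroscopes, we also gave a distributed observer that converges globally under recurrence and rank conditions.

These results require excitation, which calibrated bearings do not. Theorem 1 need not apply to special laws, such as those insensitive to relative rotation about the line of sight, and its negative part concerns small motions. Without gyroscopes, our estimator is centralized and comes with no rate. An efficient distributed observer for that case, and error bounds under noise, remain open.
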